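# Complete classifications of a finite set of objects in monotone systems: a logarithmic approximation and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

A set of $N$ objects is to be partitioned into exactly $k$ classes so as to minimize the largest association of an object with the objects outside its class. A deterministic polynomial-time method is given. Its approximation ratio is $O(\log N)$ for every $k$ when the association is additive, and $O(\log N+k)$ when it is monotone submodular. When $k$ is part of the input, achieving a ratio of $\gamma\log N/\log\log N$ is NP-hard for some constant $\gamma>0$, even for unweighted graphs. Approximate conditions for the existence of a complete classification are obtained, and the method is compared with earlier ones.

## 1. Introduction

In a monotone system, the association of an object with a set varies monotonically with the set [2]. Zaks and Muchnik [1] showed that the minimal best-isolated sets of such a system are disjoint and can be found exactly in polynomial time; see [3, 4] for later forms of their algorithm. These sets need not cover all objects, so the classification is in general incomplete. A complete classification was obtained in [1] for one special family, the symmetric quasiflow systems. There the association is determined by the nearest neighbor, and the method becomes single linkage.

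This paper asks how good a complete classification can be found outside that family. The basic case is a graph in which the association of a vertex with a set is its number of neighbors in the set. We then seek a partition into $k$ parts with few crossing edges at every vertex. A bipartition with at most one crossing edge per vertex is a matching cut. Deciding whether one exists is NP-complete [5], which excludes approximation ratios below 2 unless P = NP. Exact and parameterized algorithms for more crossing edges, and for more parts, are studied in [6] and [7].

The best published guarantee that we know comes from Charikar, Gupta, and Schwartz [8]; see also [9]. They give a ratio of $O(\sqrt N)$ for symmetric additive weights when prescribed terminals must be separated. Trying all choices of terminals gives the same ratio for our problem when $k$ is fixed. We know of no earlier guarantee when $k$ is part of the input. The min-max partitioning problem of [10] is different, since it bounds the total boundary of each class and not the boundary at each object.

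We obtain the ratio $O(\log N)$ in polynomial time for every $k$ and all nonnegative additive weights, symmetric or not. With $k$ part of the input, this is optimal up to a factor $O(\log\log N)$ unless P = NP. For monotone submodular association given by a value oracle, we obtain $O(\log N+k)$, and the linear dependence on $k$ is unavoidable for $k\le N^{1/3}$. Prescribed terminals and constraints on class sizes are not treated.

The method first builds an *incomplete* classification that serves all good complete classifications at once. Short random walks started in different classes seldom end in the same place, so groups of objects whose walks overlap substantially can safely be merged. Once no merge is possible, each step of a walk produces a constant amount of entropy until the walk reaches a well-isolated group. Only about $\ln N$ units of entropy are available, so every class must contain such a group.

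## 2. Statement of the problem

Let $W$ be a set of $N$ objects. Each object $i$ has a nondecreasing function $f_i:2^W\to\mathbb Z_{\ge0}$ with $f_i(\varnothing)=0$, which measures its association with a set. Then $\pi(i,X)=-f_i(X)$ defines an I-system in the sense of [1], with isolation function $F(X)=\min_{i\notin X}\pi(i,X)$.

**Definition.** The *cost* of a partition $R$ of $W$ into at least two nonempty classes is

$$c(R)=\max_{H\in R}\ \max_{i\in H} f_i(W\setminus H)=-\min_{H\in R}F(W\setminus H). \tag{1}$$

For $2\le k\le N$, let $c_k$ be the least cost of a partition into exactly $k$ classes. An algorithm has *ratio* $\rho$ if it returns such a partition of cost at most $\rho c_k$.

Monotonicity alone allows no finite ratio with polynomially many evaluations. To see this, let $N$ be even, and put $f_i(X)=1$ if $|X|\ge N/2$ and $f_i(X)=0$ otherwise. Then $c_2=1$. Lowering the values to $0$ on one set of size $N/2$ and on its complement preserves monotonicity and gives $c_2=0$. Locating that set takes exponentially many evaluations. We therefore consider two kinds of systems.

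a) In a *submodular system*, each $f_i$ is submodular and is given by a value oracle.

b) In a *linear system*, each $f_i$ is the maximum of an explicit nonempty list of *forms* $w(X)=\sum_{j\in X}w_j$, with nonnegative integer coefficients. The total number of forms is denoted by $M$. The system is *additive* if each object has one form, so that $M=N$.

Polynomial time means polynomial in $N$ and in the length of the input numbers, including the forms in case b).

Both kinds of systems have the following property. Given $i$ and $X$, we can compute a nonnegative additive function $w$, vanishing outside $X$, such that

$$w(X)=f_i(X),\qquad w(Y)\le f_i(Y)\quad\text{for all }Y\subseteq W. \tag{2}$$

In case a), take the increments of $f_i$ along any ordering of $X$ [11]. In case b), restrict a maximizing form to $X$. Property (2) implies that $f_i$ is subadditive.

One may instead measure a partition by the isolation of the classes themselves, $c'(R)=-\min_{H\in R}F(H)$. Monotonicity and subadditivity give $c'(R)\le c(R)\le(k-1)c'(R)$. The two criteria thus coincide for $k=2$, and the ratios achieved below hold for $c'$ after multiplication by $k-1$.

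## 3. Construction of the atoms of a monotone system

Fix integers $u\ge0$ and $T\ge1$, and put $D=9T$. The following algorithm maintains a partition of $W$ into *groups*, initially singletons. The *overlap* of two probability distributions $\mu,\nu$ is $\sum_x\min(\mu(x),\nu(x))$, which equals one minus their total variation distance.

**Algorithm 1.**

*Step 1.* If there are distinct groups $G,G'$ and an object $i\in G$ with $f_i(G')>u$, merge $G$ with $G'$ and repeat this step.

*Step 2.* Call a group $G$ *light* if $f_i(W\setminus G)\le Du$ for all $i\in G$, and *heavy* otherwise. Define a stochastic matrix $P$ on the groups. For a light group, put $P(G,G)=1$. For a heavy group, choose $i\in G$ with $f_i(W\setminus G)>Du$, take $w$ from (2) with $X=W\setminus G$, and put

$$P(G,G')=\frac{w(G')}{w(W\setminus G)}. \tag{3}$$

*Step 3.* If, for some $t$ with $1\le t<T$ and some distinct groups $G,G'$, the overlap of $P^t(G,\cdot)$ and $P^t(G',\cdot)$ exceeds $2t/D$, merge $G$ with $G'$ and return to Step 1. Otherwise stop.

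**Definition.** The light groups at termination are called *atoms*.

**Theorem 1.** For a submodular or linear system, Algorithm 1 runs in time polynomial in the input size and in $T$. Its output has the following properties.

a) For every partition of cost at most $u$, each group lies inside one class.

b) Every atom $L$ is isolated in both directions:

$$f_i(L)\le u\quad(i\notin L),\qquad f_i(W\setminus L)\le 9Tu\quad(i\in L). \tag{4}$$

c) If $H$ is a class of any partition of cost at most $u$, and $6\ln(|H|+1)\le T$, then $H$ contains an atom.

All proofs are deferred to the Appendix.

The atoms form an incomplete classification, with the remaining objects playing the role of the atypical objects of [1]. This classification does not depend on $k$. Its number of classes gives existence conditions for a complete one.

**Corollary 1.** Let $T=\lceil6\ln(N+1)\rceil$, and suppose that Algorithm 1 finds $m$ atoms. If $k>m$, then $c_k>u$. If $2\le k\le m$, then $c_k\le\max\{9T,k-1\}\,u$.

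**Remarks.**

1. The logarithm in Theorem 1 is necessary. In the graph of the $n$-dimensional cube, every coordinate cut has cost $1$. For $u=1$, property a) therefore forces all groups to be singletons, and each singleton has association $n=\log_2N$ with its complement.

2. A quasiflow system can be written as $f_i(X)=\max_{j\in X}w_{ij}$, where $w_{ij}$ is a constant minus the distance. Step 1 then produces the connected components of the pairs with $w_{ij}>u$, and all of them are light. For symmetric distances these are the components described in [1, Theorem 8].

Repeated safe merging is familiar from minimum cut algorithms [12], and Step 1 is a standard forcing rule for matching cuts [13]. The proof of property c) adapts the entropy method for random walks [14, 15]. The new ingredient is the use of overlap as a safe merging rule, which turns that method into a construction of isolated sets.

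## 4. Finding a complete classification

We take $k-1$ atoms as classes and put all other objects in the last class. By (4), the only remaining danger is that an object of the last class is associated with many of the chosen atoms. In a linear system this can be prevented by solving

$$0\le y_L\le1,\qquad \sum_L y_L=k-1,\qquad \sum_{L\not\ni i}w(L)\,y_L\le2u, \tag{17}$$

where $L$ ranges over the atoms and the last inequality is imposed for every object $i$ and every form $w$ of $i$. Put

$$\beta=\lceil\ln M\rceil,\qquad \theta=\frac{3\beta}{\ln(1+\beta)}=O\!\left(\frac{\log M}{\log\log M}\right).$$

**Lemma 1.** From a solution of (17) one can find, in polynomial time, exactly $k-1$ atoms whose union $X$ satisfies $f_i(X)\le\theta u$ for all $i\notin X$.

The lemma is an application of pessimistic estimators and pipage rounding [16, 17].

**Algorithm 2.** A *trial* with parameters $(u,T)$ consists of Steps 1 and 2.

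*Step 1.* Run Algorithm 1. The trial fails if there are fewer than $k$ groups or fewer than $k-1$ atoms.

*Step 2.* In a submodular system, choose any $k-1$ atoms. In a linear system, the trial fails if (17) is infeasible; otherwise choose the atoms by Lemma 1. Return the chosen atoms and the complement of their union.

*Step 3.* For each $T=1,\dots,\lceil6\ln(N+1)\rceil$, use bisection on the integers from $0$ to $\max_i f_i(W)$ to find a value $u$ at which the trial succeeds, and such that either $u=0$ or the trial at $u-1$ fails. Output the cheapest partition returned by any trial.

**Theorem 2.** Let $s$ be the size of the second largest class of any optimal partition into $k$ classes. Algorithm 2 is deterministic and runs in polynomial time. It returns exactly $k$ nonempty classes, of cost at most $\rho c_k$, where

$$\rho=\max\bigl\{9\lceil6\ln(s+1)\rceil,\ k-1\bigr\}$$

for submodular systems, and

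$$\rho=\max\bigl\{9\lceil6\ln(s+1)\rceil,\ \min\{k-1,\theta\}\bigr\}$$

for linear systems. In particular, for additive systems and every $k$,

$$\rho=O\!\left(\log (s+1)+\frac{\log N}{\log\log N}\right)=O(\log N).$$

**Corollary 2.** Suppose that a graph has a partition into $k$ nonempty parts with at most $d$ crossing edges at each vertex. Then a partition into $k$ nonempty parts with $O(d\log N)$ crossing edges at each vertex can be found in polynomial time. For $k=2$ the bound is $O(d\log(s+1))$, where $s$ is the size of the smaller part of the given partition.

For quasiflow systems Algorithm 2 is exact. By Remark 2, any union of groups has association at most $u$ with the objects outside it, and the proof of Theorem 2 gives $u\le c_k$.

## 5. Limits of approximation

We now show that the bounds of Theorem 2 cannot be improved by much when $k$ is large.

**Theorem 3.** There is a constant $\gamma>0$ for which the following problem is NP-hard. Given a simple unweighted undirected graph on $N$ vertices and a number $k$, distinguish $c_k\le1$ from

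$$c_k>\gamma\,\frac{\ln N}{\ln\ln N}.$$

The same holds for additive systems with nonsymmetric weights, even if in the first case there is an optimal partition with $s=1$.

Thus, unless P = NP, the best polynomial-time ratio for additive systems with $k$ part of the input lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. For additive systems with $s=1$, Theorem 2 is optimal up to a constant factor. Theorem 3 says nothing about fixed $k$, and we do not determine the best ratio for $k=2$.

The reduction starts from the label cover theorem of Dinur and Steurer [18], which builds on [19]. The device of placing mutually exclusive choices in a common constraint comes from hardness proofs for vector scheduling [20, 21].

For submodular systems, the term $k-1$ is needed regardless of any complexity assumption. The proof uses the hidden-set construction of Svitkina and Fleischer [22].

**Theorem 4.** Fix an integer $a\ge1$, let $N$ be sufficiently large, and let $2\le k\le N^{1/3}$. Consider any algorithm, possibly randomized, that makes at most $N^a$ value queries. There is a submodular system with $c_k\le4a+3$ on which, with probability at least $1-2/N$, the algorithm returns a partition of cost $k-1$.

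## APPENDIX

**Proof of Theorem 1.** There are at most $N-1$ merges. Between two merges, the algorithm makes polynomially many evaluations and computes fewer than $T$ powers of $P$. The entries of $P$ have a common denominator that is a product of at most $N$ values of the functions $f_i$. All numbers therefore have polynomial length.

*Property a).* Let $R$ have cost at most $u$, and assume inductively that every group lies inside a class of $R$.

If Step 1 merged groups from different classes, with $i\in G\subseteq H$, we would have $f_i(W\setminus H)\ge f_i(G')>u$. This is impossible.

Now consider Step 3. For a heavy group $G\subseteq H$, the function $w$ in (3) satisfies $w(W\setminus H)\le f_i(W\setminus H)\le u$ and $w(W\setminus G)>Du$. Hence one step of the chain $P$ leaves the current class with probability at most $1/D$. At a light group the chain does not move. Consequently,

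$$\Pr(\text{the chain leaves its initial class within }t\text{ steps})\le t/D. \tag{5}$$

Suppose that $G\subseteq H$ and that $G'$ lies in another class. In the overlap of $P^t(G,\cdot)$ and $P^t(G',\cdot)$, bound the terms outside $H$ by the first distribution and the terms inside $H$ by the second. By (5), the overlap is at most $2t/D$. So Step 3 does not merge these groups, and the induction is complete.

*Property b).* The first inequality in (4) holds because Step 1 no longer applies. The second is the definition of a light group.

*Property c).* Suppose that all final groups inside $H$ are heavy. Define a chain $Q$ whose states are these groups and one absorbing state $*$. It moves as $P$ does, except that every move out of $H$ leads to $*$. It has at most $|H|+1$ states.

For every group $G\subseteq H$ and every state $x$,

$$Q(G,x)\le1/D. \tag{6}$$

For $x=*$ this was shown above. For a group $x=G'\ne G$, it follows from $w(G')\le f_i(G')\le u$, since Step 1 no longer applies. Finally, $Q(G,G)=0$.

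Write $\mu_x^t=Q^t(x,\cdot)$, and let $\Delta$ denote total variation distance. We claim that

$$\Delta(\mu_x^t,\mu_y^t)\ge1-3t/D\qquad(x\ne y,\ 0\le t<T). \tag{7}$$

This is clear for $t=0$. If $y=*$, the overlap is $Q^t(x,*)$, which is at most $t/D$ by (5); the case $x=*$ is symmetric. Let $x$ and $y$ both be groups. On groups we have $Q^t\le P^t$ entrywise, so the groups contribute at most $2t/D$ to the overlap, because Step 3 no longer applies. The state $*$ contributes at most $t/D$. This proves (7).

Let $h_t(x)$ be the entropy of $\mu_x^t$, with natural logarithms. Since $\mu_G^{t+1}=\sum_xQ(G,x)\mu_x^t$, we have

$$h_{t+1}(G)=\sum_xQ(G,x)h_t(x)+J_t(G), \tag{8}$$

where

$$J_t(G)=\sum_xQ(G,x)\,\mathrm{KL}\bigl(\mu_x^t\,\|\,\mu_G^{t+1}\bigr).$$

Draw $x$ and $y$ independently from $Q(G,\cdot)$. By (6), they differ with probability at least $1-1/D$. By (7), for $t<T$,

$$\mathbb E\,\Delta(\mu_x^t,\mu_y^t)\ge\Bigl(1-\frac1D\Bigr)\Bigl(1-\frac{3t}{D}\Bigr)\ge1-\frac{3T}{D}=\frac23 .$$

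The triangle inequality gives $\mathbb E\,\Delta(\mu_x^t,\mu_G^{t+1})\ge1/3$. Pinsker's inequality $\mathrm{KL}\ge2\Delta^2$ and Jensen's inequality now give $J_t(G)\ge2/9$.

Let $\eta_t$ be the minimum of $h_t(G)$ over the groups $G\subseteq H$. Then $\eta_0=0$, and (6) and (8) imply

$$\eta_{t+1}\ge(1-1/D)\,\eta_t+2/9\qquad(0\le t<T).$$

Therefore

$$\ln(|H|+1)\ge\eta_T\ge\frac29\,T\Bigl(1-\frac1D\Bigr)^{T}\ge\frac29\,T\Bigl(1-\frac TD\Bigr)=\frac{16}{81}\,T>\frac T6 .$$

This contradicts $6\ln(|H|+1)\le T$. ∎

**Proof of Corollary 1.** If $c_k\le u$, each class of an optimal partition contains an atom, so $m\ge k$. Conversely, if $m\ge k$, take $k-1$ atoms and the nonempty remainder. By (4) and subadditivity, objects in the chosen atoms contribute at most $9Tu$ to the cost, and the other objects contribute at most $(k-1)u$. ∎

**Proof of Lemma 1.** If $u=0$, any $k-1$ atoms will do, by (4) and subadditivity. Let $u>0$. For a form $w$ of an object $i$, put $x_{wL}=w(L)/u$ if $i\notin L$, and $x_{wL}=0$ otherwise. By (4), $0\le x_{wL}\le1$. Define

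$$\Phi(y)=\sum_w\ \prod_L\,(1+\beta x_{wL}y_L),$$

where the sum runs over all $M$ forms. At a solution of (17), $\Phi(y)\le Me^{2\beta}\le e^{3\beta}$.

If $y$ is not integral, it has at least two fractional coordinates, since its sum is an integer. Add $\tau$ to one of them and subtract $\tau$ from the other. Then $\Phi$ is a polynomial in $\tau$ of degree at most two, with a nonpositive coefficient of $\tau^2$. So at one endpoint of the interval on which both coordinates remain in $[0,1]$, the value of $\Phi$ is no larger than before. Move to that endpoint. One more coordinate becomes integral, and the sum is unchanged.

After at most $N$ moves, $y$ is the indicator vector of $k-1$ atoms. Since $1+\beta x\ge(1+\beta)^x$ on $[0,1]$, every form satisfies

$$(1+\beta)^{\sum_L x_{wL}y_L}\le\Phi(y)\le e^{3\beta}.$$

Thus $\sum_Lx_{wL}y_L\le\theta$. For a form of an object $i\notin X$, this says $w(X)\le\theta u$. ∎

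**Proof of Theorem 2.** At $u=\max_if_i(W)$ nothing is merged, every singleton is an atom, and $y_L=(k-1)/N$ solves (17). So this trial succeeds, and bisection finds the required value of $u$ with polynomially many trials. It does not need success to be monotone in $u$.

A successful trial returns $k$ nonempty classes, because there are at least $k$ groups. By (4), objects in the chosen atoms contribute at most $9Tu$ to the cost. The other objects contribute at most $(k-1)u$, and in a linear system also at most $\theta u$, by Lemma 1.

Fix $T=\lceil6\ln(s+1)\rceil$. We show that the trial succeeds for every $u\ge c_k$. Let $R$ be the optimal partition in the statement. By Theorem 1 a), there are at least $k$ groups. By Theorem 1 c), each of the $k-1$ smallest classes of $R$ contains an atom. Choose one atom from each of these classes, and let $y$ be the indicator vector of this choice.

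To check (17), let $w$ be a form of an object $i$ in a class $H\in R$. The chosen atoms outside $H$ contribute at most $f_i(W\setminus H)\le u$ in total. At most one chosen atom lies inside $H$. If it does not contain $i$, it contributes at most $u$ by (4). Hence $y$ solves (17), and the trial succeeds.

For this $T$, bisection therefore ends with $u=0$ or $u-1<c_k$. As $c_k$ is an integer, $u\le c_k$. The stated ratios follow. ∎

**Proof of Corollary 2.** The first assertion is Theorem 2 for the additive system of the graph. For the second, repeat the last three paragraphs of its proof with the given bipartition in place of $R$ and with $d$ in place of $c_k$. ∎

**Proof of Theorem 3.** A *label cover instance* is a bipartite multigraph with sides $A,B$ and edge set $E$. Each $x\in A$ has a label set $\Sigma_x$, the vertices of $B$ have a label set $\Sigma$, and each edge $e=(x,v)$ has a map $p_e:\Sigma_x\to\Sigma$. A labeling $\ell$ satisfies $e$ if $p_e(\ell(x))=\ell(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

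We use the following result of [18]. For every constant $C>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-C}$, where $n$ bounds the size of the instance and of its label sets.

Take $C=5$, assume that $n$ is large, and put

$$d=\lfloor\ln n/\ln\ln n\rfloor,\qquad m=4d(d+1).$$

*1. Balancing the degrees.* Delete isolated vertices, and let $E_0$ be the number of edges. Replace each $x\in A$ by $\deg x$ copies. Give each copy $\lceil E_0/\deg x\rceil$ parallel copies of every edge at $x$.

Every new left vertex has degree between $E_0$ and $2E_0$. Every old edge is represented between $E_0$ and $2E_0$ times. For fixed right labels, all copies of $x$ have the same best label. Hence value $1$ is preserved, and in general the value is at most doubled.

We keep the notation $A,B,E$ for the new instance. Its value is either $1$ or at most $1/(4m^2)$.

*2. Items and tests.* Fix a prime $q=n^{O(1)}$ that exceeds both $|E|$ and $m$. For each $v\in B$, let $E_v$ be its set of edges, and fix a map $\varphi_v:\mathbb F_q\to E_v$ whose fibers differ in size by at most one. A *sample* at $v$ is a sequence

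$$e_j=\varphi_v(z+jz'),\qquad j=1,\dots,m,$$

with $z,z'\in\mathbb F_q$. For uniform $z,z'$ these edges are pairwise independent. Each of them takes any given value with probability between $1/(2|E_v|)$ and $2/|E_v|$. Write $x_j$ for the left endpoint of $e_j$.

Fix also a family of $n^{O(1)}$ hash functions $g:\Sigma\to\{1,\dots,m^2\}$ under which any two distinct labels collide with probability at most $1/m^2$ [23].

An *item* is a pair $(x,\alpha)$ with $x\in A$ and $\alpha\in\Sigma_x$. A *test* is a list of items, with repetitions allowed. We form tests of two types.

(i) For each $x\in A$, list all items $(x,\alpha)$.

(ii) Choose $v\in B$, a sample at $v$, a hash function $g$, a set $I$ of $d+1$ indices from $\{1,\dots,m\}$, and distinct values $b_j\in\{1,\dots,m^2\}$ for $j\in I$. For each $j\in I$ in turn, list all items $(x_j,\alpha)$ with $g(p_{e_j}(\alpha))=b_j$. Every such choice gives one test.

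The number of tests is at most $n^{O(1)}m^{3(d+1)}=n^{O(1)}$. The *load* of a set of items on a test is the number of entries of the test that belong to the set.

*3. Value 1.* Let $\ell$ satisfy all edges, and take the $|A|$ items $(x,\ell(x))$. Their load on a test of type (i) is $1$. In a test of type (ii), index $j$ contributes only if $b_j=g(\ell(v))$. This holds for at most one $j$, and that index contributes one entry. So all loads are at most $1$.

*4. Value at most $1/(4m^2)$.* We show that every set $X$ of at least $|A|$ items has load greater than $d$ on some test. Suppose not. By the tests of type (i), at least $|A|/d$ left vertices occur in $X$. Call them *marked*, and for each marked $x$ fix an item $(x,\ell(x))\in X$. By the degree bounds, at least a fraction $1/(2d)$ of all edges have a marked left endpoint.

Choose $v\in B$ with probability proportional to its degree. Then choose a sample at $v$ and a hash function $g$, uniformly and independently. Call $j$ *good* if $x_j$ is marked. The expected number of good indices is at least $m/(4d)=d+1$.

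For a good index $j$, put $\sigma_j=p_{e_j}(\ell(x_j))$. Let $\delta_v$ be the largest fraction of $E_v$ formed by edges that have marked left endpoints and map their labels to one common label of $v$. Giving each $v$ that label shows that $\mathbb E\,\delta_v\le1/(4m^2)$. By pairwise independence, for $j\ne j'$,

$$\Pr\bigl(j,j'\text{ are good and }g(\sigma_j)=g(\sigma_{j'})\bigr)\le2\,\mathbb E\,\delta_v+\frac1{m^2}\le\frac{3}{2m^2}.$$

The expected number of such colliding pairs is therefore less than $3/4$.

The number of distinct values $g(\sigma_j)$ is at least the number of good indices minus the number of colliding pairs. Its expectation exceeds $d$, so some outcome has $d+1$ good indices with distinct values. Take these indices as $I$, and put $b_j=g(\sigma_j)$. The resulting test of type (ii) has load at least $d+1$, a contradiction.

*5. The graph.* Form a clique $Z$ with one vertex for each test and $2d+1$ further vertices. For each item, form a separate clique with one vertex for each occurrence of the item in a test and $2d+1$ further vertices. Join each occurrence vertex to the vertex of its test. Put $k=|A|+1$. The graph is simple and has $N=n^{O(1)}$ vertices.

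If the value is $1$, take as classes the cliques of the $|A|$ items from part 3, together with the set of all remaining vertices. An occurrence vertex has only one edge leaving its clique. The number of crossing edges at a test vertex equals its load. Thus $c_k\le1$.

Conversely, consider a partition into $k$ classes of cost at most $d$. No clique is split, since a vertex in the smallest part of a split clique would have at least $d+1$ crossing edges. Hence at least $k-1=|A|$ item cliques lie outside the class containing $Z$. These items have load at most $d$ on every test. By part 4, this is impossible when the value is at most $1/(4m^2)$, and so in that case $c_k>d$.

Since $N=n^{O(1)}$, we have $d\ge\gamma\ln N/\ln\ln N$ for an absolute constant $\gamma>0$.

*6. The case $s=1$.* Use one object for each item and one for each test. Items have zero association with every set. A test has weight $d+1$ to every other test, and its weight to an item is the number of occurrences of that item in the test.

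A partition of cost at most $d$ keeps all tests in one class, so part 4 again gives $c_k>d$ when the value is small. When the value is $1$, the partition with $|A|$ singleton items and one remaining class has cost $1$. It is optimal, because every item occurs in a test of type (i) and so no partition has cost $0$. ∎

**Proof of Theorem 4.** Put $b=4a+3$. Distinguish an object $o$, and let $f_i=0$ for $i\ne o$. Choose a uniformly random set $Y\subseteq W\setminus\{o\}$ of size $k-1$. For $X\subseteq W\setminus\{o\}$, put

$$f_o(X)=\min\bigl\{k-1,\ |X\setminus Y|+\min\{b,|X\cap Y|\}\bigr\},$$

and let $f_o$ ignore the presence of $o$ in its argument. This is a matroid rank function, so it is monotone and submodular. Taking the elements of $Y$ as singleton classes shows that $c_k\le b$.

Compare $f_o$ with $f^*(X)=\min\{k-1,|X|\}$. They can differ on $X$ only if $|X\cap Y|>b$ and $|X\setminus Y|<k-1$, which forces $|X|<2k$. For a fixed $X$ and large $N$, the probability that they differ is thus at most

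$$\Bigl(\frac{2k^2}{N-1}\Bigr)^{b+1}\le N^{-(b+1)/4}=N^{-a-1}.$$

Fix the random bits of the algorithm and run it with $f^*$ in place of $f_o$. Consider its at most $N^a$ queries, together with the complement $X$ of the output class containing $o$. With probability at least $1-2/N$ over $Y$, the two functions agree on all these sets. In that event the algorithm returns the same partition for $f_o$. Its cost is $f^*(X)=k-1$, since $|X|\ge k-1$. Averaging over the random bits gives a fixed $Y$ with the required property. ∎

## LITERATURE CITED

1. Yu. M. Zaks and I. B. Muchnik, "Incomplete classifications of a finite set of objects using monotone systems," *Avtomat. Telemekh.*, No. 4, 155–164 (1989).
2. J. E. Mullat, "Extremal subsystems of monotone systems. I," *Avtomat. Telemekh.*, No. 5, 130–139 (1976).
3. Y. Kempner, B. Mirkin, and I. Muchnik, "Monotone linkage clustering and quasi-concave set functions," *Appl. Math. Lett.*, 10, No. 4, 19–24 (1997).
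4. P. Vepakomma, Y. Kempner, and R. Raskar, "Parallel quasi-concave set optimization: A new frontier that scales without needing submodularity," arXiv:2108.08758 (2021).
5. V. Chvátal, "Recognizing decomposable graphs," *J. Graph Theory*, 8, 51–53 (1984).
6. G. C. M. Gomes and I. Sau, "Finding cuts of bounded degree: complexity, FPT and exact algorithms, and kernelization," arXiv:1905.03134 (2019).
7. G. C. M. Gomes, E. Juliano, G. Martins, and V. F. dos Santos, "Matching (multi)cut: algorithms, complexity, and enumeration," *Proc. IPEC* (2024).
8. M. Charikar, N. Gupta, and R. Schwartz, "Local guarantees in graph cuts and clustering," *Proc. IPCO* (2017), arXiv:1704.00355.
9. S. Kalhan, K. Makarychev, and T. Zhou, "Correlation clustering with local objectives," *Proc. NeurIPS* (2019), arXiv:1902.10829.
10. N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz, "Min-max graph partitioning and small set expansion," *SIAM J. Comput.*, 43, 872–904 (2014).
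11. J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York (1970), pp. 69–87.
12. H. Nagamochi and T. Ibaraki, "Computing edge-connectivity in multigraphs and capacitated graphs," *SIAM J. Discrete Math.*, 5, 54–66 (1992).
13. D. Kratsch and V. B. Le, "Algorithms solving the matching cut problem," *Theoret. Comput. Sci.*, 609, 328–335 (2016).
14. V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, 11, 457–490 (1983).
15. I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 43, 2332–2373 (2015).
16. P. Raghavan, "Probabilistic construction of deterministic algorithms: approximating packing integer programs," *J. Comput. System Sci.*, 37, 130–143 (1988).
17. A. A. Ageev and M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 8, 307–328 (2004).
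18. I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *Proc. STOC* (2014), pp. 624–633.
19. D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, 57, No. 5 (2010).
20. C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, 33, 837–851 (2004).
21. S. Sandeep, "Almost optimal inapproximability of multidimensional packing problems," *Proc. FOCS* (2021).
22. Z. Svitkina and L. Fleischer, "Submodular approximation: sampling-based algorithms and lower bounds," *SIAM J. Comput.*, 40, 1715–1737 (2011).
23. J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. System Sci.*, 18, 143–154 (1979).
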